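\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_1}
\newcommand{\WW}{\mathcal W_1}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reshaping Mean-Field Cucker--Smale Flocks\\ with One Weak Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
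\maketitle

\begin{abstract}
We prove a controllability theorem for the mean-field leader-follower system of Fornasier, Piccoli and Rossi under an arbitrarily small bound on the control. The dimension is $d\ge2$ and the interaction is of Cucker--Smale type, with rate $\alpha(|x|^2)$, where $\alpha$ is analytic, $\alpha>0$ and $\alpha'<0$. Starting from any compactly supported flock, that is, a state in which all agents have the same velocity, one leader can make the group converge, agent by agent, to its image under any prescribed orientation-preserving diffeomorphism. The leader departs from uniform motion by arbitrarily little in position, velocity and acceleration. If the rate is not integrable along rays, every compactly supported absolutely continuous distribution of followers can be driven, with arbitrarily small controls, to a flock of prescribed velocity and approximately prescribed shape. The reshaping theorem fails for $d=1$. For a flock whose diameter stays bounded, changing a certain weighted volume element by a fixed amount with controls of small size $U$ has an $L^1$ cost of order at least $1/U$. The proof of controllability applies the return method to loops produced by an exact conservation law.
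\end{abstract}

\noindent{\bf Keywords:} Sparse control, mean-field limit, Cucker--Smale model, controllability of ODE-PDE systems, return method.

\tableofcontents

\section{Introduction}

Consider a large population moving in $\R^d$, in which only $m$ agents, the \emph{leaders}, can be acted upon. In the mean-field description of Fornasier, Piccoli and Rossi \cite{FPR}, the leaders keep their individual positions and velocities $(y_j,w_j)$, the \emph{followers} are replaced by a probability measure $\mu$ on phase space, and the state evolves by
\begin{equation}\label{mf}
\begin{cases}
\dot y_j=w_j,\\
\dot w_j=H\star(\mu+\mu_m)(y_j,w_j)+u_j,\qquad j=1,\dots,m,\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big[(H\star(\mu+\mu_m))\,\mu\big]=0,
\end{cases}
\end{equation}
where $\mu_m=\frac1m\sum_j\delta_{(y_j,w_j)}$. The basic example is the alignment kernel of Cucker and Smale \cite{CS},
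\begin{equation}\label{cs}
H(x,v)=-a(x)v,\qquad a(x)=\frac{K}{(1+|x|^2)^{\beta}},\qquad K,\beta>0 .
\end{equation}
A state in which all agents share one velocity moves rigidly when $u=0$. We call it a \emph{flock}.

The model answers a difficulty of sparse control. An action on a few members of a growing population may have no effect in the limit, a situation compared in \cite{FPR} to toothpicks in a river. Giving the controlled agents a fixed weight avoids this. It is proved in \cite{FPR} that \eqref{mf} is the limit of the system with $N$ followers, and that the associated optimal control problems $\Gamma$-converge to
\begin{equation}\label{ocp}
\min_{u(t)\in\mathcal U}\int_0^T\Big\{L(y,w,\mu)+\frac1m\sum_{j=1}^m|u_j|\Big\}\,dt,\qquad \mathcal U\text{ compact}.
\end{equation}
Optimality conditions and numerical methods for such problems were developed later, see \cite{BFRS,BPTTR,SDL} and the survey \cite{Pic}. These results describe the best strategy, but they do not say what it achieves. The purpose of \eqref{ocp} is to bring the population to a desired configuration. Can finitely many bounded inputs do this for a continuum of followers?

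The controllability results known to us use stronger means or concern finitely many agents. Piccoli, Rossi and Tr\'elat \cite{PRT} steer the kinetic Cucker--Smale equation to flocking, and Duprez, Morancey and Rossi \cite{DMR} steer the continuity equation between measures, with a freely chosen vector field acting on a region. Density control by a continuum of leaders is surveyed in \cite{dB}. For fixed $N$, Caponigro, Fornasier, Piccoli and Tr\'elat \cite[Section 4]{CFPT} study controllability near consensus through one agent by linearization, and \cite{CKRT} treats the control of swarms towards flocks and mills. Dorsz and Glass \cite{DG} control finitely many point vortices by one vortex, and Mertz, Nersesyan and Rissel \cite{MNR} obtain such a result for a large class of singular kernels. In these last two works no bound is imposed on the control. A bracket calculus for nonlocal vector fields is developed in \cite{BHPT}.

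With a smooth alignment kernel and a small control, one might expect the answer to be negative. The leader cannot single out a follower, and the group tends to follow it as a rigid body. Indeed, to first order, a leader that comes back to its place leaves no trace on the shape of a flock (Lemma \ref{return}).

We show that the answer is nevertheless positive. Let $d\ge2$ and $H(x,v)=-\alpha(|x|^2)v$, with $\alpha$ analytic, $\alpha>0$ and $\alpha'<0$. This includes all the kernels \eqref{cs}. Take a compactly supported flock with velocity $\bar v$, an orientation-preserving diffeomorphism $\varphi$ of $\R^d$, and $\delta>0$. Our main result, Theorem \ref{main}, gives a smooth control acting on the first leader only, with
\[
|u_1(t)|\le\delta,\qquad |y_1(t)-y_1(0)-t\bar v|\le\delta\qquad\text{for all }t\ge0,
\]
such that the follower starting from $x$ satisfies
\[
x(t)-t\bar v\to\varphi(x),\qquad v(t)\to\bar v\qquad\text{as }t\to\infty,
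\]
uniformly in $x$. The distribution of the followers may be diffuse, singular or atomic. The leader may lie inside the flock or at any distance from it. Thus one agent, vibrating with arbitrarily small amplitude, decides the destination of every other agent.

If in addition $\int_0^\infty\alpha(r^2)\,dr=\infty$, which for \eqref{cs} means $\beta\le1/2$, the initial state need not be a flock. By Corollary \ref{general}, any compactly supported absolutely continuous datum can be driven to a flock with any velocity and, up to any tolerance, any shape. The control is arbitrarily small and has finite $L^1$ cost, and the same control brings all sufficiently good particle approximations near the target at a common time. Our proofs give no upper bound on this time or cost. Proposition \ref{cost} gives a lower bound: for a flock whose diameter stays bounded, changing a natural weighted volume element by a fixed amount under the constraint $|u_1|\le U$ requires, as $U\to0$, a cost $\int|u_1|\ge c/U$ and a time $T\ge c/U^2$.

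The proof rests on Coron's return method \cite[Chapter 6]{Cor}, in which one linearizes along a trajectory that leaves an equilibrium and comes back to it. Such trajectories are provided by the known first integral of the Cucker--Smale model on the line \cite{HKPZ}, which persists for unidirectional motions in any dimension \cite{LS}. If the leader makes a small excursion along a line, the whole flock returns exactly to its initial configuration. The effects of transversal perturbations of these loops generate a \emph{linear} space of attainable directions. Linearity is what removes the control bound: the closure of this space contains all Taylor coefficients of the effect with respect to the amplitude and the duration of the loop, even though loops of fixed amplitude and vanishing duration are not admissible. Two families of coefficients can be computed explicitly. They leave only rotationally symmetric obstructions, which one conjugation eliminates. As in \cite{AC,GH}, we control the Lagrangian map and not only the density.

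Section 2 sets up the Lagrangian equations and their relaxation to flocks. Section 3 constructs the return loops and expands the effect of short pulses. In Section 4 we prove that every direction is attainable, and in Section 5 we deduce the main results. Section 6 contains the lower bound on the cost. Four auxiliary lemmas are proved in the Appendix.

\section{The Lagrangian dynamics}

The following assumption is in force throughout.
\begin{itemize}
\item[(A)] $H(x,v)=-a(x)v$ with $a(x)=\alpha(|x|^2)$, where $\alpha$ is real analytic near $[0,\infty)$, and $\alpha>0$, $\alpha'<0$ on $[0,\infty)$.
\end{itemize}
We take $u_2=\dots=u_m=0$ and write $y=y_1$, $u=u_1$. The other leaders then obey the same law as the followers. We label all these passive agents by the points $\omega$ of a closed Euclidean ball $B$ carrying a finite positive measure $\rho$, and denote their positions by $X(t,\omega)$, so that
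\begin{equation}\label{push}
(X(t),\dot X(t))_\sharp\rho=m\,\mu(t)+\sum_{j=2}^m\delta_{(y_j(t),w_j(t))}.
\end{equation}
For general data, $B\subset\R^{2d}$ and the label is the initial state. For a flock, $B\subset\R^d$ and the label is the initial position. Labels outside the support of $\rho$ are massless tracers. To compensate for the factor $m$ in \eqref{push}, we write from now on $a$ and $\alpha$ for $a/m$ and $\alpha/m$. This preserves (A).

Fix an integer $k\ge0$ and let $E=C^k(B;\R^d)$, with norm $\|\cdot\|$. For $X\in E$ define
\begin{equation}\label{defL}
(\LL_Xf)(\omega)=a(X(\omega))f(\omega)+\int_B a(X(\omega)-X(\omega'))\big(f(\omega)-f(\omega')\big)\,d\rho(\omega').
\end{equation}
This operator acts on $C^k(B)$, and componentwise on $E$. It splits as $\LL_X=\Phi_X-\mathcal K_X$, where $\mathcal K_X$ is an integral operator with positive kernel and
\[
\Phi_X(\omega)=a(X(\omega))+\int_B a(X(\omega)-X(\omega'))\,d\rho(\omega').
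\]
Note that $\LL_X1=a(X)$. System \eqref{mf} becomes
\begin{align}
\ddot X&=-\LL_{X-y}\dot X+a(X-y)\,\dot y,\label{fol}\\
\ddot y&=\int_B a(X-y)(\dot X-\dot y)\,d\rho+u.\label{lead}
\end{align}
Indeed, a solution of these equations gives a solution of \eqref{mf} through \eqref{push}, and compactly supported solutions of \eqref{mf} are unique \cite[Proposition 3.2]{FPR}. The system is invariant under translations and Galilean changes of frame.

We shall usually prescribe the path $y$, solve \eqref{fol}, and read the open-loop control $u$ from \eqref{lead}. Then
\begin{equation}\label{ubound}
|u|\le|\ddot y|+a(0)\rho(B)\big(\|\dot X\|+|\dot y|\big).
\end{equation}
Since $a$ is smooth, $X\mapsto\LL_X$ is a smooth map from $E$ to the bounded operators. Hence \eqref{fol} is a smooth ordinary differential equation in $E$, and on compact intervals of existence its solutions depend smoothly on the data and on parameters. We call a solution \emph{free} if $y\equiv0$.

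\begin{lemma}\label{semigroup}
Let $X\in E$ and $\kappa=\min_B a(X)$. The operators $e^{-t\LL_X}$, $t\ge0$, preserve positivity and have norm at most $Ce^{-\kappa t/2}$ on $C^k(B)$. In particular $\LL_X$ is invertible and $\LL_X^{-1}$ preserves positivity.
\end{lemma}

\begin{proof}
We omit the index $X$. For $c=\max\Phi$ the operator $c-\LL$ preserves positivity, hence so does $e^{-t\LL}=e^{-ct}e^{t(c-\LL)}$. From $\LL1\ge\kappa$ we get $e^{-t\LL}1\le e^{-\kappa t}$, so that $\|e^{-t\LL}f\|_\infty\le e^{-\kappa t}\|f\|_\infty$. Now
\[
e^{-t\LL}f=e^{-t\Phi}f+\int_0^te^{-(t-s)\Phi}\,\mathcal K e^{-s\LL}f\,ds .
\]
The operator $\mathcal K$ is bounded from $C^0$ to $C^k$, and $\|e^{-t\Phi}\|_{C^k}\le C(1+t)^ke^{-\kappa t}$ because $\Phi\ge\kappa$. The estimate follows, and $\LL^{-1}=\int_0^\infty e^{-t\LL}dt$.
\end{proof}

\begin{proposition}\label{settle}
For every $\bar X\in E$ there are a neighborhood $\NN$ of $(\bar X,0)$ in $E\times E$ and constants $C,\lambda>0$ such that the free solution with datum $(X^0,V^0)\in\NN$ is global and satisfies
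\[
\|\dot X(t)\|\le Ce^{-\lambda t}\|V^0\| .
\]
Its limit $\Pi(X^0,V^0)=\lim_{t\to\infty}X(t)$ is a smooth function on $\NN$, and
\begin{equation}\label{DPi}
\Pi(X^0,0)=X^0,\qquad D\Pi(\bar X,0)[X_1,V_1]=X_1+\LL_{\bar X}^{-1}V_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\LL=\LL_{\bar X}$ and $\lambda=\kappa/4$, with $\kappa$ as in Lemma \ref{semigroup}. Let $E_\lambda$ be the Banach space of continuous $V:[0,\infty)\to E$ with $\sup_te^{\lambda t}\|V(t)\|<\infty$. We solve in $E_\lambda$ the equation
\[
V(t)=e^{-t\LL}V^0+\int_0^te^{-(t-s)\LL}(\LL-\LL_{X(s)})V(s)\,ds,\qquad X(s)=X^0+\int_0^sV .
\]
The map $(X^0,V)\mapsto X$ is linear and bounded with values in $C([0,\infty];E)$. Since $[0,\infty]$ is compact, composition with $X\mapsto\LL_X$ is smooth on that space. By Lemma \ref{semigroup}, the right-hand side is therefore a smooth $E_\lambda$-valued function of $(X^0,V^0,V)$. Its derivative in $V$ vanishes at $(\bar X,0,0)$. The implicit function theorem gives a solution $V$ depending smoothly on $(X^0,V^0)$. It vanishes when $V^0=0$, which yields the estimate. Its derivative in $V^0$ at $(\bar X,0)$ is $e^{-t\LL}$, which yields \eqref{DPi}.
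\end{proof}

\section{The return loops}

For a unit vector $e$ set
\[
A_e(x)=\int_0^{x\cdot e}a(x-re)\,dr,\qquad
G_e(X)(\omega)=A_e(X(\omega))+\int_BA_e(X(\omega)-X(\omega'))\,d\rho(\omega').
\]
Since $\partial_eA_e=a$, for every scalar $f\in C^k(B)$ we have
\begin{equation}\label{DG}
DG_e(X)[fe]=\LL_Xf .
\end{equation}
The next proof uses the first integral of \cite{HKPZ,LS}, with the leader included.

\begin{lemma}\label{return}
Let $X$ solve \eqref{fol} on $[0,\infty)$ with $\dot X(0)=0$, where $y(t)\in\R e$ for all $t$ and $y(0)=0$. If $(X,\dot X,y)\to(X^\infty,0,0)$ as $t\to\infty$, then $X^\infty=X(0)$.
\end{lemma}

\begin{proof}
The components of $\dot X$ orthogonal to $e$ solve a homogeneous linear equation with zero datum, so they vanish. Thus $X^\infty=X(0)+fe$ for a scalar function $f$. By \eqref{fol} and \eqref{DG},
\[
\frac{d}{dt}\big(\dot X\cdot e+G_e(X-y)\big)=0 .
\]
Consequently
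\[
0=G_e(X^\infty)-G_e(X(0))=\int_0^1\LL_{X(0)+sfe}\,f\,ds .
\]
By \eqref{defL}, the integrand is positive at a positive maximum of $f$ and negative at a negative minimum. Hence $f=0$.
\end{proof}

A \emph{pulse} of profile $z\in C_c^\infty((0,1);\R^d)$ and duration $\tau>0$ is the path $y(t)=z(t/\tau)$, extended by zero. In the variable $s=t/\tau\in[0,1]$, and with $V=\dot X$, the solution starting from a flock $(X^0,0)$ satisfies
\begin{equation}\label{scaled}
X'=\tau V,\qquad V'=-\tau\LL_{X-z}V+a(X-z)z',\qquad (X,V)(0)=(X^0,0).
\end{equation}
This system makes sense for $\tau\le0$ as well, and its solution is constant when $z=0$. Therefore, given $\bar X\in E$, the map
\[
P(\tau,X^0,z)=\Pi(X(1),V(1))
\]
is defined and smooth for $|\tau|\le1$, $X^0$ near $\bar X$ and $z$ small in $C^1$. For $\tau>0$ it is the flock on which the population settles after the pulse. Lemma \ref{return} gives
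\begin{equation}\label{loop}
P(\tau,X^0,z)=X^0\qquad\text{if $\tau>0$ and $z$ takes its values in a line }\R e.
\end{equation}

To describe short pulses, introduce the vector fields on $\R^d$
\[
\xi_z(s,x)=\int_0^sa(x-z(r))\,z'(r)\,dr,
\]
and the quadratic operator $Q(\xi)=(\dv\xi)\,\xi-(D\xi)\,\xi$. A direct computation gives
\begin{equation}\label{divQ}
\dv Q(\xi)=(\dv\xi)^2-\tr\big((D\xi)^2\big).
\end{equation}
The term $(D\xi)\xi$ is familiar from the vibrational control of mechanical systems \cite{Bul}. The point of the next lemma is that the interaction between followers enters only through the factor $\LL_{X^0}^{-1}$.

\begin{lemma}\label{expansion}
For $z$ small in $C^1$ we have $P(0,X^0,z)=\Pi\big(X^0,\xi_z(1,X^0)\big)$. If $\xi_z(1,\cdot)\equiv0$, then
\begin{equation}\label{order1}
\partial_\tau P(0,X^0,z)=\LL_{X^0}^{-1}\int_0^1Q(\xi_z(s,\cdot))\circ X^0\,ds .
\end{equation}
\end{lemma}

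\begin{proof}
Write $\xi$ and $D\xi$ for $\xi_z$ and $D_x\xi_z$ evaluated at $(s,X^0)$. For $\tau=0$ the solution of \eqref{scaled} is $X=X^0$, $V=\xi$. This proves the first claim. The derivatives $X_1,V_1$ of the solution with respect to $\tau$ at $\tau=0$ vanish at $s=0$ and satisfy
\[
X_1'=\xi,\qquad V_1'=-\LL_{X^0-z}\,\xi+\big(\nabla a(X^0-z)\cdot X_1\big)z'=-\LL_{X^0-z}\,\xi+(D\xi)'X_1 .
\]
If $\xi_z(1,\cdot)\equiv0$, an integration by parts gives $V_1(1)=-\int_0^1\big(\LL_{X^0-z}\,\xi+(D\xi)\xi\big)ds$. By \eqref{DPi},
\[
\LL_{X^0}\,\partial_\tau P(0,X^0,z)=\LL_{X^0}X_1(1)+V_1(1)=\int_0^1\big((\LL_{X^0}-\LL_{X^0-z})\xi-(D\xi)\xi\big)\,ds .
\]
The operator $\LL_{X^0}-\LL_{X^0-z}$ is the multiplication by $a(X^0)-a(X^0-z)$. Since $\dv\xi_z(s,x)=a(x)-a(x-z(s))$, we obtain \eqref{order1}.
\end{proof}

\section{The attainable directions}

In this section $d\ge2$, $B\subset\R^d$ and $k\ge1$. Let $\EE\subset E$ be the open set of orientation-preserving embeddings, that is, of injective maps with $\det DX>0$ on $B$. We write $\|y\|_{C^2}=\sup(|y|+|\dot y|+|\ddot y|)$.

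\begin{definition}\label{adm}
Let $\OO\subset\EE$ be open and $\delta>0$. A solution of \eqref{fol} on $[0,T]$ is \emph{$(\OO,\delta)$-admissible} if $y\in C_c^\infty((0,T);\R^d)$, $\|y\|_{C^2}<\delta$, and
\[
X(t)\in\OO,\qquad\|\dot X(t)\|<\delta\qquad\text{for all }t\in[0,T].
\]
Given $X^0\in\OO$, we denote by $S$ the set of $X\in\OO$ such that $(X,0)$ is a limit in $E\times E$ of final states of admissible solutions starting from $(X^0,0)$.
\end{definition}

We fix $\OO$, $\delta$ and $X^0$. The set $S$ contains $X^0$ and is relatively closed in $\OO$. Admissible solutions can be concatenated, and for fixed $y$ and $T$ admissibility is an open condition on the initial state. It follows that if $X\in S$, and a solution starting from $(X,0)$ is admissible on all long intervals and converges to $(\tilde X,0)$ with $\tilde X\in\OO$, then $\tilde X\in S$.

By continuous dependence in \eqref{scaled} and Proposition \ref{settle}, the solution produced by a small pulse stays close to its initial state for all time. Hence, for each $\bar X\in\OO$ and $\tau\in(0,1]$, there is $r>0$ such that
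\begin{equation}\label{PS}
X\in S,\quad\|X-\bar X\|<r,\quad\|z\|_{C^2}<r\quad\Longrightarrow\quad P(\tau,X,z)\in S .
\end{equation}
No uniformity of $r$ as $\tau\to0$ is claimed or needed.

\begin{definition}
A \emph{variation} at $\bar X\in S$ is a smooth $E$-valued map $\Gamma(\eta,X)$, defined near $(0,\bar X)$ in $\R\times E$, such that $\Gamma(0,X)=X$ for all $X$, and $\Gamma(\eta,X)\in S$ whenever $X\in S$. The set $\DD(\bar X)$ of \emph{attainable directions} is the closure in $E$ of the set of all vectors $\partial_\eta\Gamma(0,\bar X)$.
\end{definition}

\begin{lemma}\label{taylor}
Let $\bar X\in S$.
\begin{itemize}
\item[(i)] $\DD(\bar X)$ is a linear subspace of $E$, and $\dist(\bar X+hW,S)=o(h)$ as $h\to0$ for every $W\in\DD(\bar X)$.
\item[(ii)] Let $e,e'$ be orthonormal vectors and $p,q\in C_c^\infty((0,1))$. Then all partial derivatives at $(0,0)$ of the smooth map
\begin{equation}\label{defF}
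F(\tau,\eps)=\partial_\eta\big|_{\eta=0}\,P(\tau,\bar X,\eps p\,e+\eta q\,e')
\end{equation}
belong to $\DD(\bar X)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\Gamma_1,\Gamma_2$ are variations with velocities $W_1,W_2$ and $c_1,c_2\in\R$, then $\Gamma_1(c_1\eta,\Gamma_2(c_2\eta,X))$ is a variation with velocity $c_1W_1+c_2W_2$. Moreover $\limsup_{h\to0}|h|^{-1}\dist(\bar X+hW,S)\le\|W-W_1\|$, which can be made arbitrarily small if $W\in\DD(\bar X)$.

(ii) Fix $\tau\in(0,1)$. For $|\eps|$ small, \eqref{loop} and \eqref{PS} show that $(\eta,X)\mapsto P(\tau,X,\eps pe+\eta qe')$ is a variation. Thus $F(\tau,\eps)\in\DD(\bar X)$ for $\eps$ near $0$. A closed linear subspace contains the derivatives of the smooth curves lying in it, so $\partial_\eps^jF(\tau,0)\in\DD(\bar X)$ for all $j$. This holds for every $\tau\in(0,1)$. We may therefore differentiate in $\tau$ and let $\tau\to0$.
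\end{proof}

We study $\DD(\bar X)$ by duality. To $\Lambda\in E^*$ we associate the compactly supported vector-valued distribution $\sigma$ on $\R^d$ given by
\begin{equation}\label{sigma}
\langle\sigma,\zeta\rangle=\Lambda\big(\LL_{\bar X}^{-1}(\zeta\circ\bar X)\big),\qquad\zeta\in C^\infty(\R^d;\R^d).
\end{equation}
Recall that pairing a compactly supported distribution with a function that is jointly analytic in $x$ and in some parameters gives an analytic function of the parameters.

\begin{proposition}\label{radial}
Let $\bar X\in S$, and let $\Lambda\in E^*$ vanish on $\DD(\bar X)$. Then $\sigma=\nabla\psi$ for a compactly supported distribution $\psi$ which is invariant under the orthogonal group $O(d)$.
\end{proposition}

\begin{proof}
Fix $p\in C_c^\infty((0,1))$ with $p\ge0$ and $p\not\equiv0$. Let $e,e'$ be any orthonormal pair, and put $z=\eps pe+\eta qe'$. By Lemma \ref{taylor}, the Taylor series of $\Lambda F$ at $(0,0)$ vanishes for every choice of $q$.

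\smallskip
\emph{Step 1: order zero in $\tau$.} Take $q=p'$. We have $\xi_z(1,\cdot)=0$ when $\eta=0$, and
\begin{align*}
\partial_\eta\big|_{\eta=0}\,\xi_z(1,x)
&=\int_0^1\big[a(x-\eps pe)\,q'e'-\eps\,\partial_{e'}a(x-\eps pe)\,qp'e\big]\,ds\\
&=\eps\int_0^1(e'\partial_ea-e\,\partial_{e'}a)(x-\eps pe)\,(p')^2\,ds ,
\end{align*}
after an integration by parts in the first term. Lemma \ref{expansion} and \eqref{DPi} give
\[
\Lambda F(0,\eps)=\eps\int_0^1c(\eps p)\,(p')^2\,ds,\qquad c(r)=\big\langle\sigma,(e'\partial_ea-e\,\partial_{e'}a)(\cdot-re)\big\rangle .
\]
Since $\int_0^1p^j(p')^2>0$ for all $j\ge0$, every derivative of $c$ vanishes at $0$. By analyticity $c\equiv0$ on $\R$.

Let $h=a\star\sigma$, a smooth vector field. As $a$ is even, $c\equiv0$ says that $\partial_e(h\cdot e')=\partial_{e'}(h\cdot e)$ on the line $\R e$. The pair $e,e'$ being arbitrary,
\[
\sum_ix_i\,(\partial_ih_j-\partial_jh_i)(x)=0\qquad\text{for all }x\in\R^d\text{ and all }j .
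\]
This identity implies $h(x)=\nabla\int_0^1h(tx)\cdot x\,dt$. Hence $a\star(\partial_i\sigma_j-\partial_j\sigma_i)=0$, and Lemma \ref{inj} gives $\partial_i\sigma_j=\partial_j\sigma_i$. Thus $\sigma=\nabla\psi$ for a distribution $\psi$. The exterior of a ball is connected because $d\ge2$, so we may take $\psi$ compactly supported.

\smallskip
\emph{Step 2: order one in $\tau$.} Take $q=p^l$ for an integer $l\ge1$. The leader now goes back and forth along the arc $\gamma(r)=\eps re+\eta r^le'$, and
\[
\xi_z(s,x)=\int_0^{p(s)}a(x-\gamma(r))\,\gamma'(r)\,dr .
\]
In particular $\xi_z(1,\cdot)\equiv0$ for all $\eps$ and $\eta$, so \eqref{order1} applies. Write $\{f,g\}=\partial_ef\,\partial_{e'}g-\partial_{e'}f\,\partial_eg$. By \eqref{divQ}, $\dv Q(fe+ge')=2\{f,g\}$. The $e'$-component of $\xi_z$ has a factor $\eta$, and therefore
\[
\partial_\eta\big|_{\eta=0}\dv Q(\xi_z(s,\cdot))=2\eps l\int_0^{p(s)}\!\!\int_0^{p(s)}\{a(\cdot-\eps r_1e),a(\cdot-\eps r_2e)\}\,r_2^{\,l-1}\,dr_1\,dr_2 .
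\]
Introduce the analytic function on $\R^2$
\[
b(r_1,r_2)=\big\langle\psi,\{a(\cdot-r_1e),a(\cdot-r_2e)\}\big\rangle,
\]
with Taylor series $\sum b_{ij}r_1^ir_2^j$ at the origin. Since $\sigma=\nabla\psi$, formula \eqref{order1} gives
\[
\partial_\tau\Lambda F(0,\eps)=-2\eps l\int_0^1\!\int_0^{p(s)}\!\!\int_0^{p(s)}b(\eps r_1,\eps r_2)\,r_2^{\,l-1}\,dr_1\,dr_2\,ds .
\]
The coefficient of $\eps^{n+1}$ vanishes and $\int_0^1p^{\,n+l+1}>0$. Hence
\[
\sum_{i+j=n}\frac{b_{ij}}{(i+1)(j+l)}=0\qquad\text{for all }n\ge0,\ l\ge1 .
\]
For fixed $n$ the left-hand side is a rational function of $l$ with infinitely many zeros. Its residues must vanish, so all the $b_{ij}$ are zero, and $b\equiv0$ on $\R^2$.

\smallskip
\emph{Step 3: symmetry.} From $\nabla a(x)=2\alpha'(|x|^2)x$ we compute
\[
\{a,a(\cdot-re)\}(x)=2r\,\alpha'(|x|^2)\,\partial_{e'}a(x-re).
\]
With $\psi_1=\alpha'(|x|^2)\psi$, the identity $b(0,r)=0$ therefore reads $r\,\partial_{e'}(a\star\psi_1)(re)=0$. The distribution $\psi$ does not depend on $e,e'$. So all derivatives of $a\star\psi_1$ tangent to spheres centered at the origin vanish, and $a\star\psi_1$ is radial. For $O\in O(d)$ we get $a\star(\psi_1-\psi_1\circ O)=0$, whence $\psi_1=\psi_1\circ O$ by Lemma \ref{inj}. Since $\alpha'$ has no zeros, $\psi$ is invariant too.
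\end{proof}

The remaining obstruction is tied to spheres centered at the leader. We remove it by sliding the flock across these spheres.

\begin{proposition}\label{full}
For every $\bar X\in S$ we have $\DD(\bar X)=E$.
\end{proposition}

\begin{proof}
Fix a unit vector $e$. In this proof \emph{even} and \emph{odd} refer to the reflection $\mathsf R x=x-2(x\cdot e)e$. If $f\in C^\infty(\R^d)$ is even and $\psi$ is compactly supported and $O(d)$-invariant, then $\langle\nabla\psi,fe\rangle=-\langle\psi,\partial_ef\rangle=0$. Proposition \ref{radial} and the Hahn--Banach theorem give
\begin{equation}\label{even}
\big(\LL_X^{-1}(f\circ X)\big)e\in\DD(X)\qquad\text{for all }X\in S\text{ and all even }f .
\end{equation}
The choice $f=1$ shows that the smooth vector field $W(X)=(\LL_X^{-1}1)e$ satisfies $\pm W(X)\in\DD(X)$ on $S$. By Lemma \ref{taylor}(i) and Lemma \ref{nagumo}, its local flow $\Psi_s$ in $\OO$ preserves $S$ for both signs of $s$.

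Set $X_s=\Psi_s(\bar X)$ for $|s|$ small. If $\Gamma$ is a variation at $X_s$, then $\Psi_{-s}(\Gamma(\eta,\Psi_s(X)))$ is a variation at $\bar X$. Hence
\begin{equation}\label{conj}
D\Psi_s(\bar X)^{-1}\DD(X_s)\subset\DD(\bar X).
\end{equation}
The flow does not change the components of $X$ orthogonal to $e$, and \eqref{DG} gives $G_e(\Psi_s(X))=G_e(X)+s$. Differentiating these two properties with respect to $X$, and using \eqref{DG} again, we find
\[
D\Psi_s(\bar X)\big[(\LL_{\bar X}^{-1}h)e\big]=(\LL_{X_s}^{-1}h)e\qquad\text{for all }h\in C^k(B).
\]
Take $h=f\circ X_s$ with $f$ even. By \eqref{even} and \eqref{conj}, $(\LL_{\bar X}^{-1}(f\circ X_s))e\in\DD(\bar X)$. Differentiation at $s=0$ yields
\begin{equation}\label{new}
\Big(\LL_{\bar X}^{-1}\big(\tilde g\,(\partial_ef\circ\bar X)\big)\Big)e\in\DD(\bar X),\qquad\tilde g=\LL_{\bar X}^{-1}1 .
\end{equation}
By Lemma \ref{semigroup}, $\tilde g\ge0$. The equation $\LL_{\bar X}\tilde g=1$ shows that $\tilde g=g\circ\bar X$, where
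\[
g(x)=\frac{1+\int_Ba(x-\bar X)\,\tilde g\,d\rho}{a(x)+\int_Ba(x-\bar X)\,d\rho}
\]
is smooth and strictly positive on $\R^d$.

Now let $\Lambda$ vanish on $\DD(\bar X)$, and write $\sigma=\nabla\psi$ as in Proposition \ref{radial}. By \eqref{new}, $\langle g\,\partial_e\psi,\partial_ef\rangle=0$ for all even $f$. Every smooth odd function is of the form $\partial_ef$ with $f$ even, so $g\,\partial_e\psi$ is even. But $\partial_e\psi$ is odd. Therefore
\[
(g+g\circ\mathsf R)\,\partial_e\psi=0 .
\]
As $g>0$, we get $\partial_e\psi=0$, and then $\psi=0$ because its support is compact. Thus $\sigma=0$.

Finally, $\bar X$ extends to a $C^k$ diffeomorphism of a neighborhood of $B$ onto an open set. Hence the maps $\zeta\circ\bar X$ with $\zeta$ smooth are dense in $E$. Since $\LL_{\bar X}^{-1}$ is an isomorphism, \eqref{sigma} gives $\Lambda=0$. The Hahn--Banach theorem concludes the proof.
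\end{proof}

\section{The controllability of flocks}

The set $\EE$ is connected. Indeed, taking the center of $B$ as the origin of the labels, the embeddings $X(0)+s^{-1}(X(s\omega)-X(0))$, $0<s\le1$, join $X\in\EE$ to an affine map, and the matrices of positive determinant form a connected set. One may therefore take $\OO=\EE$ in the following theorem.

\begin{theorem}\label{main}
Assume {\rm(A)}, $d\ge2$ and $k\ge1$. Let $\rho$ be any finite positive measure on a closed ball $B\subset\R^d$. Let $\OO\subset\EE$ be open and connected, $X^0,X^1\in\OO$ and $\delta>0$. There is a smooth control $u:[0,\infty)\to\R^d$ such that the solution of \eqref{fol}--\eqref{lead} with $X(0)=X^0$, $\dot X(0)=0$, $y(0)=\dot y(0)=0$ satisfies
\begin{equation}\label{small}
X(t)\in\OO,\qquad|u(t)|+|y(t)|+|\dot y(t)|+|\ddot y(t)|+\|\dot X(t)\|\le\delta\qquad\text{for all }t\ge0 .
\end{equation}
As $t\to\infty$, the sum in \eqref{small} tends to zero and $X(t)\to X^1$ in $C^k(B;\R^d)$.
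\end{theorem}

\begin{proof}
Let $S$ be as in Definition \ref{adm}. By Proposition \ref{full} and Lemma \ref{taylor}(i), every constant vector field satisfies the hypothesis of Lemma \ref{nagumo}. So $S$ contains every segment of $\OO$ that starts in $S$, and $S$ is open. It is also relatively closed and nonempty, hence
\begin{equation}\label{SO}
S=\OO .
\end{equation}
This holds for every connected $\OO$, every starting point in it, and every $\delta>0$.

Let $\OO_0=\OO$, and let $\OO_n\subset\OO$, $n\ge1$, be open balls centered at $X^1$ with radii tending to zero. Let $\delta_n\downarrow0$. By Proposition \ref{settle}, $(X^1,0)$ has an open neighborhood $\NN_n$ such that every free solution starting in $\NN_n$ is $(\OO_n,\delta_n)$-admissible on all intervals and has its limit in $\OO_n\times\{0\}$.

By \eqref{SO}, an $(\OO_0,\delta_0)$-admissible solution leads from $(X^0,0)$ into $\NN_1$. Suppose that we have reached a state in $\NN_n$, and let $(\tilde X,0)$ be the limit of the free solution from this state. By \eqref{SO}, some path $y$ produces an $(\OO_n,\delta_n)$-admissible solution from $(\tilde X,0)$ into $\NN_{n+1}$. The same path does so from every state close enough to $(\tilde X,0)$. We keep the leader at rest until the state is that close, and for at least one unit of time, and then apply this path.

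The concatenation of these stages is a smooth path on $[0,\infty)$. During the $n$-th stage $X(t)\in\OO_n$, and by \eqref{ubound} the sum in \eqref{small} is at most $(3+2a(0)\rho(B))\delta_n$. It remains to take $\delta_0$ small enough.
\end{proof}

With $X^0$ the identity, in the frame moving with the initial flock and centered at the leader, this is the statement made in the Introduction.

\begin{remark}
The measure $\rho$ may be a finite sum of Dirac masses. For $d\ge2$, any two ordered $N$-tuples of distinct points are related by an orientation-preserving diffeomorphism. Under (A), the theorem thus applies to the ordinary Cucker--Smale system with one controlled agent: from any flock with distinct positions, the other agents can be made to converge to any formation with distinct positions.
\end{remark}

\begin{remark}
For $d=1$ every motion of the leader is along a line, and Lemma \ref{return} shows that the conclusion of the theorem forces $X^1=X^0$. The conclusion also fails in every dimension if $a$ is constant, since $\dot X$ is then independent of the label.
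\end{remark}

We turn to data which are not flocks. We denote by $\WW$ the $1$-Wasserstein distance on the set $\PP$ of probability measures with finite first moment. Given $\bar v\in\R^d$, let $\tilde\mu(t)$ be the image of $\mu(t)$ under $(x,v)\mapsto(x-t\bar v,v)$.

\begin{corollary}\label{general}
Assume {\rm(A)}, $d\ge2$ and $\int_0^\infty\alpha(r^2)\,dr=\infty$. Consider \eqref{mf} with any $m\ge1$, any initial states of the leaders, and a compactly supported absolutely continuous $\mu^0\in\PP(\R^{2d})$. Let $\bar v\in\R^d$, $\rho^1\in\PP(\R^d)$ and $U,\eps>0$. There is a control $(u,0,\dots,0)$ with $|u|\le U$ and $\int_0^\infty|u|\,dt<\infty$ such that
\[
\tilde\mu(t)\to\rho^\infty\otimes\delta_{\bar v}\quad\text{in }\WW,\qquad\text{where }\ \WW(\rho^\infty,\rho^1)<\eps .
\]
Moreover, there is $T>0$ with the following property. If $\mu_N^0$ are empirical measures supported in a common ball and $\WW(\mu^0_N,\mu^0)\to0$, then the systems with $N$ followers, with the same data for the leaders and the same control, satisfy $\WW(\tilde\mu_N(T),\rho^1\otimes\delta_{\bar v})<\eps$ for all large $N$.
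\end{corollary}

\begin{proof}
We use labels in $B\subset\R^{2d}$, with $k=0$, and the diameters $d_X,d_V$ of Lemma \ref{diam}. Solutions with bounded controls are global, because $a$ is bounded.

\smallskip
\emph{Step 1: convergence to a flock.} The momentum $\dot y+\int\dot X\,d\rho$ has derivative $u$. A constant control of size at most $U$, applied for a finite time, makes the mean velocity of the whole group equal to $\bar v$. We pass to the frame where $\bar v=0$ and then take $u=0$. We now follow the classical flocking argument \cite{HL,CFRT}. By Lemma \ref{diam}, $d_V+\int_0^{d_X}\alpha(r^2)dr$ is nonincreasing. So $d_X$ is bounded, and for some $\kappa>0$
\[
\Phi_{X-y}\ge\kappa,\qquad d_V(t)\le Ce^{-\kappa t}.
\]
Thus $(X,\dot X,y,\dot y)$ converges uniformly to some $(X_*,0,y_*,0)$. Translating the frame, and the target with it, we assume $y_*=0$.

\smallskip
\emph{Step 2: the measure $\rho_*=(X_*)_\sharp\mu^0$ has no atoms.} For two labels, the difference $\chi=X(\cdot,\omega)-X(\cdot,\tilde\omega)$ satisfies
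\[
|\ddot\chi+\Phi_{X-y}(\omega)\,\dot\chi|\le Cd_V|\chi| .
\]
If $\dot\chi(t_0)=0$, it follows that
\[
\int_{t_0}^\infty|\dot\chi|\,dt\le Ce^{-\kappa t_0}\sup_{t\ge t_0}|\chi|\le Ce^{-\kappa t_0}\Big(|\chi(t_0)|+\int_{t_0}^\infty|\dot\chi|\,dt\Big),
\]
with $C$ independent of the labels. Fix $t_0$ so large that $Ce^{-\kappa t_0}\le1/3$. Then $\dot\chi(t_0)=0$ implies $|\chi(\infty)|\ge|\chi(t_0)|/2$. Hence the states at time $t_0$ of the agents with a given limit position form a compact set that meets each $\R^d\times\{v\}$ in at most one point. This set is Lebesgue negligible. The measure $\mu(t_0)$ is absolutely continuous, being the image of $\mu^0$ under a flow of diffeomorphisms. So $\rho_*$ has no atoms.

\smallskip
\emph{Step 3: reshaping.} Take a closed ball $B'\subset\R^d$ containing $X_*(B)$, with the measure $(X_*)_\sharp\rho$, and let $\delta>0$. We apply \eqref{SO} on $B'$, with $k=1$ and the target given by Lemma \ref{transport}, followed by Proposition \ref{settle}. We obtain a path $z\in C_c^\infty((0,\infty);\R^d)$ with $\|z\|_{C^2}<\delta$ such that the corresponding solution $Z$ from $(\mathrm{id},0)$ satisfies $\|\dot Z\|<\delta$ and converges to $(Z^\infty,0)$, with
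\[
\WW\big((Z^\infty)_\sharp\rho_*,\rho^1\big)<\eps .
\]
The map $Z(t)\circ X_*$ solves \eqref{fol} on $B$, with path $z$ and datum $(X_*,0)$.

Let $\theta$ be a smooth cutoff equal to $1$ near $0$. From a large time $t_1$ on, let the leader follow
\[
y(t_1+t)=z(t)+\theta(t)\big(y(t_1)+t\dot y(t_1)\big).
\]
As $t_1\to\infty$, these paths converge to $z$ in $C^2$ and are supported in a fixed interval, while $(X,\dot X)(t_1)\to(X_*,0)$. We use continuous dependence on a long compact interval, and afterwards Proposition \ref{settle} at $Z^\infty\circ X_*$. It follows that $(X,\dot X)(t_1+\cdot)$ converges to $(Z,\dot Z)\circ X_*$ uniformly on $[0,\infty)\times B$, and that $\dot X$ decays exponentially. For $\delta$ small and $t_1$ large, \eqref{ubound} gives $|u|\le U$ and $u\in L^1$, and the limit profile is within $\eps$ of $\rho^1$.

Finally, choose $T$ with $\WW(\tilde\mu(T),\rho^1\otimes\delta_{\bar v})<\eps$. By \cite[Theorem 3.3]{FPR}, for a fixed bounded control and data as in the statement, $\WW(\mu_N(t),\mu(t))\to0$ uniformly on $[0,T]$. This proves the last claim.
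\end{proof}

\begin{remark}
Under the hypotheses of Corollary \ref{general}, take $L=\WW(\mu,\rho^1\otimes\delta_0)$ in \eqref{ocp}, and let $\mathcal U$ contain a neighborhood of the origin. The control of the corollary has cost at most $\eps T+C_\eps$ on $[0,T]$. The optimal value is therefore $o(T)$ as $T\to\infty$, however small $\mathcal U$ is.
\end{remark}

\section{The cost of weak controls}

For $X\in C^1(B;\R^d)$, with $B\subset\R^d$, consider the weighted volume element
\[
I(X)=\Phi_X\det DX .
\]
It is almost conserved under controls of small energy. The identity \eqref{eid} below is the Lagrangian form of a known one for the Euler alignment system \cite{CCTT,HT}.

\begin{proposition}\label{cost}
Assume {\rm(A)} and let $R>0$. There are $U_0,C>0$, depending only on $\alpha$, $d$, $\rho(B)$ and $R$, with the following property. Let $(X,y)$ solve \eqref{fol}--\eqref{lead} on $[0,T]$, with $k=1$, $X(0)=X^0\in\EE$, $\dot X(0)=0$ and $y(0)=\dot y(0)=0$. Suppose that $|u|\le U\le U_0$ and that $X(t,B)\cup\{y(t)\}$ always has diameter at most $R$. Then
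\[
\gamma:=\Big\|\log\frac{I(X(T)-y(T))}{I(X^0)}\Big\|_\infty\le C\Big(U+\int_0^T|u|^2\,dt\Big).
\]
In particular, if $U\le\gamma/(2C)$, then
\[
\int_0^T|u|\,dt\ge\frac{\gamma}{2CU}\qquad\text{and}\qquad T\ge\frac{\gamma}{2CU^2}.
\]
\end{proposition}

\begin{proof}
Let $\kappa=\alpha(R^2)$, so that $\Phi:=\Phi_{X-y}\ge\kappa$. We use the notation of Lemma \ref{diam}, which gives $d_V\le U/\kappa$ and $\|d_V\|_{L^2}\le\|u\|_{L^2}/\kappa$. Fix a label. As long as $J=\det DX$ is positive, set $M=D\dot X\,(DX)^{-1}$. Differentiating \eqref{fol} with respect to the label, we get
\[
\dot M=-M^2-\Phi M+\Xi,\qquad\Xi=\int(v'-\dot X)\otimes\nabla a(X-x')\,d\nu(x',v').
\]
Here $M(0)=0$, $|\Xi|\le Cd_V$, $\tr\Xi=-\dot\Phi$ and $\dot J=J\tr M$. While the operator norm of $M$ is at most $\kappa/(2d)$, we have $\frac d{dt}|M|\le-\frac\kappa2|M|+Cd_V$ almost everywhere. For $U_0$ small, a continuity argument shows that on the whole of $[0,T]$
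\[
J>0,\qquad|M|\le CU\le\frac{\kappa}{2d},\qquad\int_0^T|M|^2\,dt\le C\int_0^T|u|^2\,dt .
\]
Then $\Phi+\tr M\ge\kappa/2$, and
\begin{equation}\label{eid}
\frac{d}{dt}\log\big((\Phi+\tr M)J\big)=\frac{(\tr M)^2-\tr(M^2)}{\Phi+\tr M}.
\end{equation}
We integrate and use $|\tr M(T)|\le CU$ to obtain the bound on $\gamma$. The last assertion follows from $\int|u|^2\le U\int|u|\le U^2T$.
\end{proof}

\begin{remark}
In Theorem \ref{main} one can take for $\OO$ a bounded connected neighborhood of a path from $X^0$ to $X^1$. The diameter is then bounded independently of $\delta\le1$, so the proposition applies to the controls constructed there. We do not know whether the orders $1/U$ and $1/U^2$ are attained.
\end{remark}

\section{Appendix}

We first show that convolution with $a$ loses no information on compactly supported distributions.

\begin{lemma}\label{inj}
Assume {\rm(A)}. If $\psi$ is a real compactly supported distribution and $a\star\psi=0$, then $\psi=0$.
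\end{lemma}

\begin{proof}
Suppose $\psi\ne0$. After a mollification we may assume that $\psi$ is smooth. Write $a=a_\infty+a_1$, where $a_\infty$ is constant, $a_1>0$ and $a_1\to0$ at infinity. The function $a_1\star\psi$ is constant and tends to zero at infinity, so it vanishes. Let $\psi_2$ be the average over $O(d)$ of $\psi\star\psi(-\,\cdot)$. Since $a_1$ is radial, $a_1\star\psi_2=0$.

The Fourier transform of $\psi_2$ is the spherical mean of $|\hat\psi|^2$. It is radial, analytic and not identically zero, so it has no zeros in some punctured ball around the origin. The tempered distribution $\hat a_1$ vanishes there. Choose a nonzero Schwartz function $\chi\ge0$ whose Fourier transform is supported in the ball. The Fourier transform of $a_1\star\chi$ is supported at the origin, so $a_1\star\chi$ is a polynomial. It is positive and tends to zero at infinity, which is impossible.
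\end{proof}

The next lemma is the classical invariance criterion of Nagumo type, see \cite{Bre,Mar}. We include a proof based on Ekeland's variational principle \cite{Eke}.

\begin{lemma}\label{nagumo}
Let $\OO$ be open in a Banach space, $S\subset\OO$ relatively closed, and $W$ a locally Lipschitz vector field on $\OO$. Suppose that $\dist(X+hW(X),S)=o(h)$ as $h\downarrow0$, for every $X\in S$. Then every forward integral curve $\gamma$ of $W$ in $\OO$ that starts in $S$ remains in $S$.
\end{lemma}

\begin{proof}
Since $S$ is relatively closed, it suffices to consider short times. Take a closed ball $\mathcal B\subset\OO$ centered at $\gamma(0)$ on which $W$ is $\ell$-Lipschitz and bounded by $\ell$, and $t_1>0$ such that $\gamma([0,t_1])$ lies in the interior of $\mathcal B$. For $\theta>0$ consider
\[
f(t,Z)=e^{-\ell t}\|Z-\gamma(t)\|-\theta t
\]
on the complete metric space $[0,t_1]\times(S\cap\mathcal B)$. Ekeland's principle gives a point $(t,Z)$ with $f(t,Z)\le f(0,\gamma(0))=0$ and
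\[
f(t',Z')\ge f(t,Z)-\frac{\theta}{2(1+\ell)}\big(|t'-t|+\|Z'-Z\|\big)\qquad\text{for all }(t',Z').
\]
The first inequality gives $\|Z-\gamma(t)\|\le\theta t_1e^{\ell t_1}$, so $Z$ is interior to $\mathcal B$ when $\theta$ is small. If $t<t_1$, choose $Z_h\in S$ with $Z_h=Z+hW(Z)+o(h)$. Then $\|Z_h-\gamma(t+h)\|\le(1+\ell h)\|Z-\gamma(t)\|+o(h)$, and so $f(t+h,Z_h)\le f(t,Z)-\theta h+o(h)$. This contradicts the second inequality. Hence $t=t_1$, and letting $\theta\to0$ gives $\gamma(t_1)\in S$.
\end{proof}

\begin{lemma}\label{transport}
Let $\rho_*,\rho^1\in\PP(\R^d)$, with $\rho_*$ atomless, and let $\eps>0$. There is a smooth injective $\varphi:\R^d\to\R^d$ with $\det D\varphi>0$ and $\WW(\varphi_\sharp\rho_*,\rho^1)<\eps$.
\end{lemma}

\begin{proof}
The measure $\rho_*\otimes\rho_*$ gives no mass to the diagonal. By Fubini's theorem it gives no mass to $\{(x-x')\cdot e=0\}$ for almost every unit vector $e$. For such an $e$, the law of $x\cdot e$ under $\rho_*$ has no atoms.

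By density we may assume that $\rho^1=\sum_ic_i\delta_{z_i}$ is a finite sum, ordered so that $z_i\cdot e$ is nondecreasing. Split $\R$ into consecutive intervals of masses $c_i$ for the law of $x\cdot e$, and let $h_0=z_i$ on the $i$-th interval. The map $x\mapsto h_0(x\cdot e)$ sends $\rho_*$ to $\rho^1$. It is approximated in $L^1(\rho_*)$ by
\[
\varphi(x)=h(x\cdot e)+\theta x,
\]
where $h$ is a mollification of $h_0$ and $\theta>0$ is small. Since $h\cdot e$ is nondecreasing, $\varphi$ is injective, and $\det D\varphi=\theta^{d-1}(\theta+h'\cdot e)>0$.
\end{proof}

We end with the standard inequalities for the diameters of the group, see \cite{HL,MT}. For a solution of \eqref{fol}--\eqref{lead}, put $\nu=(X,\dot X)_\sharp\rho+\delta_{(y,\dot y)}$.

\begin{lemma}\label{diam}
Let $u$ be bounded, and let $d_X(t)$ and $d_V(t)$ be the diameters of $X(t,B)\cup\{y(t)\}$ and $\dot X(t,B)\cup\{\dot y(t)\}$. Then, almost everywhere,
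\[
\dot d_X\le d_V,\qquad\dot d_V\le-\alpha(d_X^2)\,d_V+|u| .
\]
\end{lemma}

\begin{proof}
Both functions are locally Lipschitz, and the first inequality is clear. Every agent has acceleration $\int a(x-x')(v'-v)\,d\nu(x',v')$, plus $u$ for the leader. The derivative of $d_V$ vanishes almost everywhere on $\{d_V=0\}$. At almost every other time, choose two agents and a unit vector $e$ with $d_V=(v-\tilde v)\cdot e$. Then $\dot d_V=(\dot v-\dot{\tilde v})\cdot e$, and $\tilde v\cdot e\le v'\cdot e\le v\cdot e$ on the support of $\nu$. Hence
\[
\dot d_V\le\alpha(d_X^2)\int\big((v'-v)-(v'-\tilde v)\big)\cdot e\,d\nu+|u|\le-\alpha(d_X^2)\,d_V+|u|,
\]
because $\nu$ has mass at least one.
\end{proof}

\end{document}
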